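# A Quasi-Polynomial Bicriteria Approximation Scheme for Two-Stage Robust Minimum-Cost Flow on Minor-Free Directed Networks

Claude

*Autonomous unpublished manuscript*

We study the min-max-min network problem of Atamtürk and Zhang, with arc capacities, limited supplies, nonnegative second-stage flow costs, and a fixed number of budgets on the demand deviations. We assume that the directed second-stage network excludes a fixed minor, as planar networks do.

For every fixed $\varepsilon>0$ and any first-stage decision, we find in deterministic quasi-polynomial time a scenario that is at least as costly as the worst case and lies in the uncertainty set enlarged by the factor $1+\varepsilon$. When the first stage is continuous, we obtain a solution that costs no more than the fully adjustable optimum on the uncertainty set shrunk by that factor. If supplies and capacities can be bought at linear cost without upper bounds, and base demands are nonnegative, this gives a $(1+\varepsilon)$-approximation for the original set. A recent hardness theorem for sparsest cut implies that the scenario algorithm does not extend to all networks, unless $\mathcal{NP}$ has quasi-polynomial algorithms.

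We also treat unbounded integer capacity modules on minor-free networks with one unlimited source, one budget, and no first-stage flow. For nonnegative demands of polynomially bounded range, we give a polylogarithmic approximation in polynomial time.

*Subject classifications:* networks/graphs: flow algorithms; programming: robust; analysis of algorithms.

## 1. Introduction

In the model of Atamtürk and Zhang (2007), a planner fixes capacities and part of a flow. An adversary then picks a demand vector from a budgeted set, and the planner completes the flow at minimum cost. Two questions remain after that paper.

The first is which second-stage topologies are tractable. Testing robust feasibility is shown there to be $\mathcal{NP}$-hard on bipartite graphs. The positive results concern total orders, arborescences, and lot-sizing networks.

The second is how to account for the cost of the second-stage flow. With such costs the dual solutions are no longer cuts. Atamtürk and Zhang therefore replace the min-max-min problem (ARO) by an upper bounding problem (ROB), which pays for the largest flow on each arc separately. The loss can be large. If $k$ customers each have their own supply arc of unit cost, and at most one of them demands a unit, then ARO has value $1$ and ROB has value $k$.

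We address both questions for second-stage networks with no $K_t$ minor. Arc directions, capacities, and nonnegative costs are arbitrary. Below, $n$ is the size of the second-stage network, $L$ is the input length, and $J$ is the number of budget constraints.

1. For any first-stage decision, a scenario at least as costly as the worst case can be found if the deviations may be enlarged by the factor $1+\varepsilon$. The time is
$$\exp\big(2^{O(1/\varepsilon)}(t^2+J)\log^6 n\big)\,L^{O(1)}. \tag{1}$$
This is the main result (Theorem 7).
2. For a continuous polyhedral first stage, ARO can be solved in time (1) with no loss in cost, for deviations shrunk by the factor $1+\varepsilon$ (Theorem 8). All supplies and capacities are respected exactly.
3. The first result holds on every minor-closed class other than the class of all graphs. By a hardness theorem of OpenAI (2026), it fails on that class unless $\mathcal{NP}$ has quasi-polynomial algorithms (Theorem 10).
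4. Single-source design with unbounded integer modules, one budget, and no first-stage flow has a polynomial-time $O(t^2\log^7(n\Delta))$-approximation. Here $\Delta$ is the range of the nonnegative demands (Theorem 12).

Exact methods for two-stage problems, such as that of Zeng and Zhao (2013), solve an integer program to find each scenario. The affine policies of Ben-Tal et al. (2004) have logarithmic guarantees under budget uncertainty when the recourse matrix is nonnegative (El Housni and Goyal 2021). That condition excludes flow conservation. El Housni et al. (2021) approximate robust facility location on a metric, where arcs have no capacities. For undirected robust design without flow costs, Chekuri et al. (2007) prove hardness, and the decompositions of Räcke (2008) give a logarithmic factor.

Without flow costs, the adversary solves a cut problem with a size constraint. For undirected problems of this kind, Fox et al. (2015) give a bicriteria scheme on planar graphs, and Bansal et al. (2014) give constant bicriteria factors on minor-free graphs. We know of no published approximation scheme for ARO with a capacitated, directed, planar second stage.

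Our separator adapts the clique-minor construction of Alon et al. (1990) and Plotkin et al. (1994). We run it on a graph defined by short directed paths, in the spirit of the region intersection graphs of Lee (2017). The two sides overlap slightly, as in the covers of Awerbuch and Peleg (1990). Directed path separators for planar graphs are due to Thorup (2004). Fomin et al. (2016) use the related idea of guessing where a solution meets a path chosen from a flow of low congestion. Flow costs are handled by translation submodularity (Murota 2003).

In §2 we state the model and pass to node potentials. In §3 we construct the separators. The main theorem is proved in §4 and §5, and it is applied to optimization in §6. In §7 we discuss its limits, and in §8 we treat integer modules. We conclude in §9.

**Introductory Example.** A grid shows the idea of the algorithm.

**Example 1.** Direct the arcs of a $q\times q$ grid rightward and downward, with infinite capacity and no cost. Robust feasibility has one constraint for each node set with no entering arc, and there are $\binom{2q}{q}$ such sets. The middle column is totally ordered, so each set meets it in one of $q+1$ prefixes. Once the adversary fixes that prefix and divides the budget, the two halves are independent problems.

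In general there are three obstacles. No small family of directed paths need separate the graph. With finite capacities, a cut may cross a path many times. With flow costs, the prefix is replaced by a vector of real potentials, which can be guessed only approximately. Lemmas 3, 4, and 2, respectively, remove these obstacles.

## 2. Network Flow with Second-Stage Costs

Let $G(V,B)$ be the second-stage graph, with costs $c\ge0$, and let $n=|V|+|B|\ge2$. Parallel arcs are allowed. A digraph is *$K_t$-minor-free* if its underlying undirected graph is. All data are rational, and all paths are directed and simple. We write $\mathrm{in}(S)$ and $\mathrm{out}(S)$ for the arcs entering and leaving $S$. We also write $|\xi|$ for the sum of the entries of $\xi\ge0$, and $\nabla_e\varphi=\varphi_j-\varphi_i$ for $e=(ij)$.

A first-stage decision is a vector $w$ in an explicitly given polyhedron $\mathcal X$ of nonnegative vectors. It costs $gw$, where $g\ge0$. It determines net supplies $s\in\mathbb R^V$ and capacities $u\in\mathbb R_+^B$, both linear in $w$.

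In the model of Atamtürk and Zhang, $w=(x_A,y)$ and $s$ is the net inflow of $x_A$. The first-stage arcs $A$ may form any graph. Fixed supplies are negative demands, and an uncapacitated arc has a capacity variable of zero cost. The second-stage cost is
$$\begin{aligned}R_w(d)&=\min\{cx:\ 0\le x\le u,\ \ x(\mathrm{in}(v))-x(\mathrm{out}(v))\ge d_v-s_v\ \text{ for } v\in V\}\\&=\sup_{\varphi\ge0}\Big\{(d-s)\varphi-\sum_{e\in B}u_e(\nabla_e\varphi-c_e)^+\Big\}.\end{aligned}\tag{2}$$
It equals $+\infty$ if $d$ cannot be served. It is convex and nondecreasing in $d$.

**Definition 1.** Let $d^0\in\mathbb R^V$, let $h\ge0$, and let $\Pi\ge0$ be a matrix with $J\ge1$ rows. For $\theta>0$, put
$$\Xi=\{\xi:\ 0\le\xi\le h,\ \Pi\xi\le\mathbf 1\},\qquad \mathcal U(\theta)=d^0+\theta\,\Xi .$$
The min-max-min problem is
$$\text{(ARO)}\qquad \varrho=\min_{w\in\mathcal X}\Big\{gw+\max_{d\in\mathcal U(1)}R_w(d)\Big\}.$$

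**Remark 1.** Each of the two uncertainty sets of Atamtürk and Zhang has the same worst case as a set $\mathcal U(1)$ with $J=1$. For the cardinality-restricted set with parameter $\Gamma\ge1$, take $d^0=\bar d$ and coefficients $1/(\Gamma h_v)$ where $h_v>0$. For the budget set, fix each demand with a nonpositive coefficient at its upper bound, and measure the other demands from their lower bounds.

The algorithm works with the dual form of (2).

**Definition 2.** Let $r\notin V$ be a root, with $\varphi_r=0$. An *energy* on $V$ is a function
$$E(\varphi)=\sum_e u_e(\nabla_e\varphi-c_e)^+,\qquad 0\le\varphi\le m,$$
where $e$ runs over a family of arcs on $V\cup\{r\}$, $u_e>0$, and $c_e$ has either sign. Arcs not incident to $r$ are *inner*. The energy is $K_t$-minor-free if its inner arcs are. It is *normal* if $c\ge0$ and no arc enters $r$. For $\xi\ge0$, define
$$W_E(\xi)=\max_{0\le\varphi\le m}\{\xi\varphi-E(\varphi)\},\qquad G_E(\xi)=W_E(\xi)-W_E(0).$$

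Each term of $E$ is a convex function of a difference of two coordinates. Hence
$$E(\varphi\vee\varphi')+E(\varphi\wedge\varphi')\le E(\varphi)+E(\varphi').\tag{3}$$

Computing $W_E$ is the dual of a minimum-cost flow problem. By integrality, optimal potentials can be chosen with the common denominator of $(c,m)$, and optimal flows with that of $(u,\xi)$. We always choose them so.

If $E$ is normal, add an *emergency arc* $(rv)$ of cost $m_v$ and infinite capacity for each $v$. Then $W_E(\xi)$ is the minimum cost of sending $\xi_v$ units from $r$ to every $v$. In particular, $W_E(0)=0$.

The first lemma is the usual passage to a residual network.

**Lemma 1.** *Let $\varphi^0$ minimize an energy $E$. One can compute a normal energy $E'$ on the box $0\le\psi\le m-\varphi^0$ such that*
$$G_E(\xi)=\xi\varphi^0+W_{E'}(\xi)\qquad\text{for all }\xi\ge0 .$$
*Each arc of $E$ gives at most two arcs of $E'$, with the same end nodes. There is at most one further arc from $r$ to each node.*

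**Proof.** Put $z_e=\nabla_e\varphi^0-c_e$. Optimality gives numbers $f_e\in[0,u_e]$, with $f_e=0$ if $z_e<0$ and $f_e=u_e$ if $z_e>0$, whose net inflow $a_v$ is nonnegative whenever $\varphi^0_v<m_v$. For every real $x$,
$$u_e(z_e+x)^+-u_ez_e^+=f_ex+(u_e-f_e)(x-|z_e|)^++f_e(-x-|z_e|)^+ .$$
Substitute $x=\nabla_e\psi$ and sum over $e$. The linear terms add up to $\sum_va_v\psi_v$. This equals $\sum_va_v^+\psi_v$, because $a_v<0$ forces $\psi_v=0$, so it is represented by arcs $(rv)$ of cost zero. The remaining terms are arcs of nonnegative cost. Those that enter $r$ vanish for $\psi\ge0$ and can be deleted.

Thus $E'(\psi)=E(\varphi^0+\psi)-E(\varphi^0)$ is normal. By (3), $E(\varphi\vee\varphi^0)\le E(\varphi)$. Hence the maximum defining $W_E(\xi)$ is attained at some $\varphi\ge\varphi^0$. □

Fixing the potentials on a node set $Z$ at values $\beta$ gives, up to a constant, an energy $E^\beta$ on the other nodes. The nodes of $Z$ are merged with $r$, and the costs of their arcs are shifted. A small error in $\beta$ may change $W_{E^\beta}$ greatly, because the capacities at $Z$ may be large. The next lemma shows that this change is nearly the same for all scenarios.

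**Lemma 2.** *If $\|\beta-\beta'\|_\infty\le\delta$, then $|G_{E^\beta}(\xi)-G_{E^{\beta'}}(\xi)|\le\delta|\xi|$ for all $\xi\ge0$.*

**Proof.** Let $\varphi$ attain $W_{E^\beta}(\xi)$, and let $\varphi'$ attain $W_{E^{\beta'}}(0)$. Extend them by $\beta$ and $\beta'$ on $Z$, and by $0$ at $r$. Put
$$\psi=(\varphi-\delta\mathbf 1)\vee\varphi',\qquad \psi'=\varphi\wedge(\varphi'+\delta\mathbf 1).$$
Both vectors vanish at $r$ and satisfy the box constraints outside $Z$. On $Z$ they equal $\beta'$ and $\beta$, respectively.

As a function of all coordinates, including that of $r$, the sum defining $E$ satisfies (3) and is unchanged by adding a constant vector. Therefore $E(\psi)+E(\psi')\le E(\varphi)+E(\varphi')$. Since $\xi\psi\ge\xi\varphi-\delta|\xi|$, we get
$$W_{E^{\beta'}}(\xi)+W_{E^\beta}(0)\ge W_{E^\beta}(\xi)+W_{E^{\beta'}}(0)-\delta|\xi| .$$
The reverse bound follows by symmetry. □

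## 3. Separators Made of Directed Paths

Give the arcs of a digraph $H$ on $V$ lengths in $[0,\infty]$. A path is *short* if its length is at most $1$. A single node is a short path.

**Definition 3.** A *split* consists of a family of short paths with node set $Z$, a partition $(O_1,O_2)$ of $V\setminus Z$, and sets $X_1,X_2\subseteq V\setminus Z$. For $i=1,2$, we require that $|X_i|\le\frac34|V|$ and that every short path of $H-Z$ ending in $O_i$ lies in $X_i$.

In particular, $O_i\subseteq X_i$.

**Lemma 3.** *Let $H$ be $K_t$-minor-free, let $\mu>0$ be node weights, and let $0<\delta\le1/12$. In polynomial time one can find a split that has at most $p=O(t^2\delta^{-1}\log(2|V|))$ paths and satisfies $\mu(X_1\cap X_2)\le\delta\mu(V)$.*

**Proof.** Delete the arcs longer than $1$. Put $\bar\mu_v=\mu_v/\mu(V)+1/|V|$, so that $\bar\mu(V)=2$.

We maintain a partition $(C,Y,Z)$ of $V$, starting from $C=V$. The set $Z$ is a union of disjoint, connected, pairwise adjacent *branch sets*. Connectivity and adjacency ignore directions. There can never be $t$ branch sets.

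Let $\widehat C$ be the undirected graph on $C$ that joins two nodes if some short path of $H[C]$ contains both. Let $\partial$ be the set of nodes of $C$ adjacent to $Y$. Let $F$ be the set of nodes within distance $2$ of $\partial$ in $\widehat C$. We keep the invariant
$$\bar\mu(F)\le\tfrac\delta2\,\bar\mu(Y).\tag{4}$$
Removing nodes from $C$ never decreases distances in $\widehat C$.

While $|C|>\frac23|V|$, proceed as follows. First move to $Y$ every branch set with no neighbor in $C$. This leaves $F$ unchanged. Then pick $v\in C$, and let $C_i$ be the ball of radius $i$ around $v$ in $\widehat C$.

*Case 1.* For some $i\ge0$, the set $C\setminus C_{i+3}$ is nonempty and
$$\bar\mu(C_{i+3}\setminus C_i)\le\tfrac\delta2\min\{\bar\mu(C_i),\ \bar\mu(C\setminus C_{i+3})\}.$$
Move to $Y$ whichever of $C_i$ and $C\setminus C_{i+3}$ has fewer nodes. The new nodes of $\partial$ were at distance $i+1$ from $v$ in the first case, and at distance $i+3$ in the second. In both cases the new nodes of $F$ lie in $C_{i+3}\setminus C_i$, so (4) is preserved.

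*Case 2.* There is no such $i$. For each $i=0,3,6,\dots$ with $C_{i+3}\ne C$, passing from $C_i$ to $C_{i+3}$ either multiplies the weight of the ball by more than $1+\delta/2$, or divides the weight of its complement in $C$ by more than that. Nonempty sets have weights in $[1/|V|,2]$. Hence $C=C_\ell$ for some $\ell=O(\delta^{-1}\log(2|V|))$.

For each branch set, join $v$ to one of its neighbors in $C$ by a chain of at most $\ell$ short paths of $H[C]$. These paths and $v$ form a new branch set, which we move from $C$ to $Z$. This does not enlarge $F$.

Each round shrinks $C$. At the end, $Z$ is a union of at most $t(t\ell+1)$ short paths. Before the last round, $|C|>\frac23|V|$. That round either moves at most half of $C$ to $Y$ or moves none of it there. So $|Y|<\frac23|V|$ at the end.

Put $X_1=Y\cup F$ and $X_2=C$. Their intersection is $F$, and $\bar\mu(F)\le\delta$ by (4). Thus $\mu(F)\le\delta\mu(V)$ and $|F|\le|V|/12$, which gives both size bounds.

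Let $O_2$ consist of the nodes of $C$ that no short path of $H-Z$ reaches from $Y$. Let $O_1$ consist of the other nodes outside $Z$. Short paths of $H-Z$ that end in $O_2$ lie in $C$.

Consider a short path of $H-Z$ that ends at $v\in O_1$. Each of its maximal subpaths in $C$ ends at a node of $\partial$ or at $v$. If $v\in C$, then $v$ is within distance $1$ of $\partial$ in $\widehat C$. So all these subpaths lie in $F$, and the path lies in $X_1$. □

We next choose the lengths so that the paths of a split use each arc in proportion to its capacity, on average. The method is multiplicative weights (see Arora et al. 2012).

**Lemma 4.** *Let $E$ be a normal $K_t$-minor-free energy with $m\le\mathbf1$ and with $N\ge1$ nodes and arcs. Let $\kappa>0$ and $0<\delta\le1/12$. In time polynomial in the input and $1/\delta$, one can list $O((N+1/\delta)\log2N)$ splits of the inner graph, each with its own lengths and at most $p$ paths, such that the following hold.*

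(a) *Take any listed split, and any flow on inner paths of cost at most $1$ that respects the capacities. The paths that are not short carry at most $2\delta\kappa$.*

(b) *If $0\le\varphi\le m$ and $E(\varphi)\le\kappa$, then some listed split has two properties. The terms of $E(\varphi)$ with head in $X_1\cap X_2$ sum to at most $12\delta\kappa$. The increments $(\nabla_e\varphi)^+$ along its paths sum to at most $26p/\delta$.*

**Proof.** Call an inner arc *thin* if $u_e<\delta\kappa/N$, and give it infinite length. Keep weights $\omega_e$ on the other inner arcs and $\mu_v$ on the nodes, all initially $1$. Let $\Omega$ be their total. In each round, apply Lemma 3 with weights $\mu$ and lengths $(c_e+\sigma_e)/2$, where
$$\sigma_e=\frac{\delta\kappa\,\omega_e}{\Omega\,u_e}.$$

A path of cost at most $1$ that is not short contains a thin arc or has $\sigma$-length above $1$. Thin arcs carry at most $\delta\kappa$ in total, and $\sum_eu_e\sigma_e\le\delta\kappa$. This proves (a).

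Let $n_e\le p$ be the number of paths of the split that use $e$. Give each weighted arc the load $n_e\delta\kappa/(2pu_e)$. Give each node of $X_1\cap X_2$ the load $1/\delta$, and the other nodes the load $0$. All loads are at most $\alpha=N+1/\delta$. Their weighted sum is at most $2\Omega$, because $\sum_en_e\sigma_e\le2p$ and $\mu(X_1\cap X_2)\le\delta\Omega$.

After each round, multiply each weight by $1+\text{load}/\alpha$, which is at least $2^{\text{load}/\alpha}$. After $T=\lceil\alpha\log_22N\rceil$ rounds, $\Omega\le Ne^{2T/\alpha}$. So the average load of each element is at most $1+2/\ln2<4$.

For a uniformly random split from the list, each node is therefore in $X_1\cap X_2$ with probability at most $4\delta$. Likewise, $n_e$ has mean at most $8pu_e/(\delta\kappa)$. Put $\lambda_e=(\nabla_e\varphi-c_e)^+$, so that $\sum_eu_e\lambda_e\le\kappa$. The terms with head in $X_1\cap X_2$ have expected sum at most $4\delta\kappa$, and $\sum_en_e\lambda_e$ has mean at most $8p/\delta$.

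By Markov's inequality, some split is within three times both bounds. Each of its paths costs at most $2$. Hence the increments sum to at most $2p+24p/\delta$. □

## 4. Separation with Bounded Potentials

In this section the adversary has integer budgets, and the potentials are at most $1$.

**Definition 4.** Let $\mathcal B=\{0,\dots,\Gamma\}^J$. A *menu* at $v$ is a nondecreasing map $H_v:\mathcal B\to\mathbb Q_+$ with $H_v(0)=0$. An *allocation* $k$ assigns a vector $k_v\in\mathcal B$ to each node. It uses the budget $k(V)=\sum_vk_v$ and produces the demand $H(k)=(H_v(k_v))_{v\in V}$. Given a normal energy $E$ and rewards $\rho\in\mathbb Q^V$ of either sign, its value is
$$\mathrm{val}(k)=\rho H(k)+W_E(H(k)).$$

Fix a split of the inner graph. Let $\mathcal A_0$ be the set of arcs from $Z\cup\{r\}$ to $Z$. For $i=1,2$, let $\mathcal A_i$ consist of

- the arcs from $X_i\cup Z\cup\{r\}$ to $X_i$, and
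- the arcs from $O_i$ to $Z$.

An arc that belongs to two of these three sets has its head in $X_1\cap X_2$.

Let $E_i^\beta$ be the sum of the terms of $\mathcal A_i$ when the potentials on $Z$ are fixed at $\beta$. Then $E_0^\beta$ is a number, and $E_1^\beta$ and $E_2^\beta$ are energies on $X_1$ and $X_2$. Let $\xi^i$ be the vector on $X_i$ that equals $\xi$ on $O_i$ and is zero elsewhere. Define
$$\widehat W^\beta(\xi)=\sum_{v\in Z}\xi_v\beta_v-E_0^\beta+W_{E_1^\beta}(\xi^1)+W_{E_2^\beta}(\xi^2),\qquad \widehat G^\beta(\xi)=\widehat W^\beta(\xi)-\widehat W^\beta(0).$$

The two sides choose their potentials independently, and some arcs belong to neither. Even so, they cannot overstate the cost by much.

**Lemma 5.** *For every split listed in Lemma 4, every $\beta$ with $0\le\beta\le m$ on $Z$, and every $\xi\ge0$,*
$$W_E(\xi)\ge\widehat W^\beta(\xi)-2\delta\kappa .$$

**Proof.** Let $\varphi^i$ attain $W_{E_i^\beta}(\xi^i)$. Write the term of $e\in\mathcal A_i$ at these potentials as $u_e\lambda_e^i$. Let $\bar\varphi$ equal $\beta$ on $Z$ and $\varphi^i$ on $O_i$.

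Decompose a minimum-cost flow for $\xi$ into paths from $r$. Each costs at most $1$, since otherwise an emergency arc would be cheaper. Let $P$ be one of these paths, ending at $v$, and suppose that its inner part is short.

Cut $P$ at its nodes in $Z$. A piece with no node outside $Z\cup\{r\}$ is an emergency arc or an arc of $\mathcal A_0$. In any other piece, the nodes outside $Z\cup\{r\}$ form a short path. If that path ends in $O_i$, it lies in $X_i$, and each arc of the piece is an emergency arc or belongs to $\mathcal A_i$.

Along each piece, use the potentials of the corresponding side. They rise by at most $c_e+\lambda_e^i$ on an arc of $\mathcal A_i$, and by at most the cost on an emergency arc. They agree with $\beta$ where pieces meet. Therefore
$$\bar\varphi_v\le c(P)+\sum_{i=0}^2\ \sum_{e\in P\cap\mathcal A_i}\lambda_e^i .$$
For the remaining paths use $\bar\varphi_v\le1$. They carry at most $2\delta\kappa$ by Lemma 4(a). Summing over the flow gives
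$$\xi\bar\varphi\le W_E(\xi)+E_0^\beta+E_1^\beta(\varphi^1)+E_2^\beta(\varphi^2)+2\delta\kappa .\qquad\square$$

**Proposition 6.** *Let $E$ be a normal $K_t$-minor-free energy with $m\le\mathbf1$, at most $n$ nodes, and $O(n)$ arcs. Let $0<\eta\le1$. For each $\gamma\in\mathcal B$, one can find an allocation $k$ with $k(V)\le\gamma$ such that*
$$\mathrm{val}(k)\ge\mathrm{val}(k^*)-\eta\,|H(k^*)|\qquad\text{whenever }k^*(V)\le\gamma.\tag{5}$$
*The time is $\exp\big(O((t^2\eta^{-3}+J)\log^5n\,\log(n\Gamma/\eta))\big)$ times a polynomial in the input length.*

**Proof.** Put $D=\lfloor\log_{4/3}n\rfloor+1$ and $\delta=1/\lceil30D/\eta\rceil$. These values stay fixed throughout a recursion, which stops at the empty node set.

*The algorithm.* Try each positive number $\kappa=2^jH_v(\gamma')$, where $v\in V$, $\gamma'\in\mathcal B$, and $0\le j\le\lceil\log_2n\rceil$. For each $\kappa$, try every split from Lemma 4.

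List the nodes of the paths of the split in order, one path after another. A *pattern* labels this sequence with multiples of $\delta$ in $[0,1]$ and changes label at most $110p/\delta^2$ times. Try every pattern, and let $\beta_v$ be the label of the first occurrence of $v$.

For each choice, consider the objective
$$(\rho-\delta\mathbf1)\xi+\widehat G^\beta(\xi),\qquad \xi=H(k).\tag{6}$$
It is a sum of three parts, which depend on the allocation on $Z$, on $O_1$, and on $O_2$. The part on $Z$ is separable. We maximize it for every budget by dynamic programming.

For the part on $O_i$, apply Lemma 1 to $E_i^\beta$, with minimizer $\varphi^0$. This gives an instance of the present problem on $X_i$, with rewards $\rho-\delta\mathbf 1+\varphi^0$ and zero menus outside $O_i$. Solve it recursively.

For every division $\gamma=\gamma_0+\gamma_1+\gamma_2$, combine the three allocations on $Z$, $O_1$, and $O_2$ into a candidate. Include the zero allocation as a candidate. Compute $\mathrm{val}$ exactly for all candidates and return the best.

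*The error.* Suppose that the recursive calls satisfy (5) with $\eta'$ in place of $\eta$. We show that the current call satisfies it with $\eta'+30\delta$. This suffices, because there are at most $D$ nonempty levels.

Let $\xi^*=H(k^*)$. If $\xi^*=0$, the zero allocation works. Otherwise some tried $\kappa$ satisfies $|\xi^*|\le\kappa\le2|\xi^*|$. Let $\varphi^*$ attain $W_E(\xi^*)$. Since $W_E(\xi^*)\ge0$, we have $E(\varphi^*)\le\xi^*\varphi^*\le\kappa$.

Take the split given by Lemma 4(b), and let $\beta^*$ be the restriction of $\varphi^*$ to $Z$. Using $\varphi^*$ on both sides shows that
$$\widehat W^{\beta^*}(\xi^*)\ge W_E(\xi^*)-12\delta\kappa.\tag{7}$$

Along the listed sequence, $\varphi^*$ rises by at most $26p/\delta+p$ in total. It stays in $[0,1]$, so its total variation is at most $55p/\delta$. Start with the nearest multiple of $\delta$, and reset to the nearest multiple whenever the error would exceed $\delta$. Each reset accounts for variation at least $\delta/2$. Hence some pattern gives $\|\beta-\beta^*\|_\infty\le\delta$.

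For this pattern, take a division of $\gamma$ that accommodates $k^*$, and let $\xi$ be the demand of the resulting candidate. Put $C=\widehat W^{\beta^*}(0)-2\delta\kappa$. Then
$$\begin{aligned}
\rho\xi+W_E(\xi)&\ge\rho\xi+\widehat G^{\beta^*}(\xi)+C&&\text{(Lemma 5)}\\
&\ge(\rho-\delta\mathbf1)\xi+\widehat G^{\beta}(\xi)+C&&\text{(Lemma 2)}\\
&\ge(\rho-\delta\mathbf1)\xi^*+\widehat G^{\beta}(\xi^*)-\eta'|\xi^*|+C&&\text{(recursion)}\\
&\ge\rho\xi^*+\widehat G^{\beta^*}(\xi^*)-(\eta'+2\delta)|\xi^*|+C&&\text{(Lemma 2)}\\
&\ge\mathrm{val}(k^*)-(\eta'+2\delta)|\xi^*|-14\delta\kappa&&\text{(by (7)).}
\end{aligned}$$
Since $\kappa\le2|\xi^*|$, the claim follows.

*The time.* At each level the number of arcs at most doubles and then grows by at most $n$. It therefore stays polynomial in $n$. Let $Q$ be a common denominator of the input. Capacities remain multiples of $1/Q$, while costs, bounds, and rewards remain multiples of $\delta/Q$. All numbers keep polynomial length.

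We may assume $t\le n+1$. Each split has $(pn/\delta)^{O(p/\delta^2)}$ patterns, and $p/\delta^2=O(t^2\eta^{-3}\log^4n)$. The other choices number $(n\Gamma/\eta)^{O(J)}$. Raising their product to the power $D$ gives the bound. □

## 5. Separation in the General Case

We now remove the bound on the potentials. The range of potentials is cut into bands, whose position is chosen by shifting as in Baker (1994).

**Theorem 7.** *Let $G(V,B)$ be $K_t$-minor-free, let $c\ge0$, and let the uncertainty set be as in Definition 1. Given a first-stage decision $w$ and $0<\varepsilon\le1$, a deterministic algorithm finds in time (1) a scenario $\hat d\in\mathcal U(1+\varepsilon)$ such that*
$$R_w(\hat d)\ \ge\ \max_{d\in\mathcal U(1)}R_w(d).$$
*In particular, if some scenario in $\mathcal U(1)$ cannot be served, then neither can $\hat d$.*

**Proof.** We find $\hat d\in\mathcal U((1+\varepsilon)^2)$. Running the algorithm with $\varepsilon/3$ then gives the theorem.

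*Step 1: integer budgets.* Put $M=\lceil|V|/\varepsilon\rceil$ and $\Gamma=M+|V|$. Let $\Pi_v$ be the column of $\Pi$ for $v$. Define $H_v(0)=0$ and
$$H_v(\gamma)=\max\{x\in[0,h_v]:\ M\Pi_vx\le\gamma\}\qquad\text{for }\gamma\ne0 .$$
Call $k$ *admissible* if $k(V)\le\Gamma\mathbf1$. For such $k$ we have $H(k)\in(1+\varepsilon)\Xi$. Conversely, each $\xi\in\Xi$ satisfies $\xi\le H(k)$ for the admissible allocation $k_v=\lfloor M\Pi_v\xi_v\rfloor+\mathbf1$.

It is therefore enough to find an admissible $k$ such that $d^0+(1+\varepsilon)H(k)$ is at least as costly as $d^0+H(k^*)$ for every admissible $k^*$.

*Step 2: finite potentials.* All these scenarios, together with $s$, $u$, and $c$, have a common denominator $Q$ of polynomial length. Choose an integer $\Lambda>\max\{\sum_ec_e,\ Q\,cu\}$. Let $R^\Lambda$ be the dual form of (2) with the added bounds $\varphi\le\Lambda\mathbf 1$.

If $d$ can be served, a basic optimal dual solution has entries at most $\sum_ec_e$. So $R^\Lambda(d)=R_w(d)\le cu$. If one of our scenarios cannot be served, the max-flow min-cut theorem gives a set $S$ with $(d-s)(S)-u(\mathrm{in}(S))\ge1/Q$. The potential equal to $\Lambda$ on $S$ and $0$ elsewhere then gives $R^\Lambda(d)>cu$. Hence it suffices to compare scenarios by $R^\Lambda$.

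On the box, linear terms can be written as arcs to or from $r$, up to a constant. Lemma 1 therefore gives a vector $\varphi^0\ge0$ and a normal $K_t$-minor-free energy $E$, with $m=\Lambda\mathbf1-\varphi^0$, such that
$$R^\Lambda(d^0+\xi)-R^\Lambda(d^0)=\xi\varphi^0+W_E(\xi)=:F(\xi).$$

*Step 3: bands.* Put $\nu=\lceil16/\varepsilon\rceil$ and $\eta=2^{-\nu}$. For an offset $a\in\{0,\dots,\nu-1\}$, let $\Phi_i=2^{a+i\nu}$ for $i\in\mathbb Z$. Consider the polynomially many bands $(\Phi_{i-1},\Phi_i]$ that meet $[1/Q,\Lambda]$.

Call $v$ *eligible* for band $i$ if $\varphi_v^0\le\Phi_i$. The instance for band $i$ has

- the energy $E$, with upper bounds $\min\{m_v,\Phi_i\}$;
- the rewards $\varphi_v^0-2\Phi_{i-1}$;
- the menus $(1+\varepsilon)H_v$ at eligible nodes, and zero menus elsewhere.

Measure costs in units of $\Phi_i$ and apply Proposition 6. The error is $\eta\Phi_i=\Phi_{i-1}$ per unit of demand. By dynamic programming, select one returned allocation $k^i$ from each band, so that the budgets sum to at most $\Gamma\mathbf1$ and the total value $\Sigma$ is largest. Take the best offset, and output $k=\sum_ik^i$.

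*Step 4: the output is worth at least $\Sigma$.* Put $\hat\xi=(1+\varepsilon)H(k)$. This vector dominates the demand chosen in each band. Let $\psi^i$ be optimal potentials for $k^i$ in band $i$, and let $\psi=\max_i\psi^i$. By (3) and $E\ge0$, we have $E(\psi)\le\sum_iE(\psi^i)$.

If $v$ is eligible for band $i$, then $\varphi_v^0+\psi_v^i\le2\Phi_i$. The intervals $(2\Phi_{i-1},\varphi_v^0+\psi_v^i]$ for these bands are therefore disjoint. So
$$\sum_{i:\ v\text{ eligible}}(\varphi_v^0+\psi_v^i-2\Phi_{i-1})^+\le\varphi_v^0+\psi_v .$$
It follows that $\Sigma\le\hat\xi(\varphi^0+\psi)-E(\psi)\le F(\hat\xi)$.

*Step 5: $\Sigma$ is at least the worst case.* Let $k^*$ be admissible, and put $\xi^*=H(k^*)$. Let $\psi^*$ attain $W_E(\xi^*)$, and put $\varphi^*=\varphi^0+\psi^*$. Each positive entry $\varphi_v^*$ lies in $[1/Q,\Lambda]$, and hence in some band $i(v)$.

Averaged over the offsets, $\Phi_{i(v)-1}$ is at most $\varphi_v^*(1+\frac12+\frac14+\cdots)/\nu$. So some offset satisfies
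$$\sum_{v:\ \varphi_v^*>0}\xi_v^*\,\Phi_{i(v)-1}\le\frac2\nu\,\xi^*\varphi^* .$$

For that offset, use in band $i$ the allocation $k^*$ restricted to the nodes with $i(v)=i$. These nodes are eligible. Use the potentials
$$\chi^i=\min\{(\psi^*-\Phi_{i-1})^+,\ \Phi_i-\Phi_{i-1}\},$$
which satisfy $\chi_v^i\ge\psi_v^*-\Phi_{i-1}$ when $i(v)=i$.

On each arc, $\sum_i(\nabla_e\chi^i)^+\le(\nabla_e\psi^*)^+$. The costs of $E$ are nonnegative, so $\sum_iE(\chi^i)\le E(\psi^*)$.

In band $i$, each unit of demand loses at most $\Phi_{i-1}$ in potential, $2\Phi_{i-1}$ in reward, and $\Phi_{i-1}$ in Proposition 6. Therefore
$$\Sigma\ge(1+\varepsilon)\Big(1-\frac8\nu\Big)\xi^*\varphi^*-E(\psi^*)\ge\xi^*\varphi^*-E(\psi^*)=F(\xi^*).$$

Steps 4 and 5 show that $\hat d=d^0+\hat\xi$ is as required. The time bound follows from Proposition 6, with $\Gamma=O(n/\varepsilon)$ and $1/\eta=2^{O(1/\varepsilon)}$. □

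**Remark 2.** Adding a node with arbitrary arcs raises $t$ by at most one. The time therefore remains quasi-polynomial for a planar network with polylogarithmically many arbitrary hubs and polylogarithmically many budgets. Theorem 7 applies to every $w$, including integer designs.

## 6. Optimization

We use the following form of the ellipsoid method (Grötschel et al. 1988, Theorem 6.4.1). Suppose that a polyhedron is defined by inequalities with a known bound on their encoding length, and that a separation oracle is given. Then emptiness can be decided in oracle-polynomial time.

**Theorem 8.** *Under the assumptions of Theorem 7, let the first stage range over the polyhedron $\mathcal X$, with no integrality constraints. In time (1), one can either establish that $\varrho=\infty$, or find $w\in\mathcal X$ that serves every scenario in $\mathcal U(1/(1+\varepsilon))$ and satisfies*
$$gw+\max_{d\in\mathcal U(1/(1+\varepsilon))}R_w(d)\le\varrho .$$

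**Proof.** For rational $\tau$, let
$$\mathcal K_\tau=\{w\in\mathcal X:\ gw+R_w(d)\le\tau\ \text{ for all }d\in\mathcal U(1)\}.$$
The dual region $\{(\varphi,\lambda)\ge0:\nabla\varphi-\lambda\le c\}$ of (2) depends on neither $w$ nor $d$. Its vertices and extreme rays, together with the vertices of $\mathcal U(1)$, describe $\mathcal K_\tau$ by inequalities of polynomial length.

Run the ellipsoid method on $\mathcal K_\tau$. At a query $w\in\mathcal X$, apply Theorem 7 to the budget set $\Xi/(1+\varepsilon)$. It returns $\hat d\in\mathcal U(1)$ that is at least as costly as every scenario in $\mathcal U(1/(1+\varepsilon))$. If $gw+R_w(\hat d)>\tau$, a dual vertex or extreme ray for $\hat d$ gives a separating inequality. Otherwise stop and accept $w$.

If no query is accepted, all the answers are valid both for $\mathcal K_\tau$ and for the empty set. The method then reports emptiness, so $\varrho>\tau$. Thus each run either proves $\varrho>\tau$ or gives a decision of cost at most $\tau$ on the smaller set.

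If $\varrho$ is finite, its numerator and denominator are at most a computable number $Q$ of polynomial length. A run with $\tau=Q$ therefore either accepts or proves $\varrho=\infty$. If it accepts, bisect $[-1,Q]$ to obtain $\tau^-<\varrho$ and an accepting value $\tau^+<\tau^-+1/(2Q^2)$.

If $\tau^+\le\varrho$, the decision accepted there suffices. Otherwise $\varrho$ is the only fraction with denominator at most $Q$ in $[\tau^-,\tau^+]$. So make one more run at that fraction, if it exists, and return the decision accepted at the smallest $\tau$. □

**Corollary 9.** *If, in addition, $\mathcal X$ is a cone, $d^0\ge0$, and $\varrho<\infty$, then in time (1) one can find a decision that serves all of $\mathcal U(1)$ at worst-case total cost at most $(1+\varepsilon)\varrho$.*

**Proof.** Multiply the decision $w$ of Theorem 8 by $1+\varepsilon$. For $\xi\in\Xi$, monotonicity and homogeneity give
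$$R_{(1+\varepsilon)w}(d^0+\xi)\le(1+\varepsilon)\,R_w\big(d^0+\xi/(1+\varepsilon)\big).\qquad\square$$

**Remark 3.** The continuous relaxation of ROB is the special case in which the reservations are first-stage variables and $c=0$. Theorem 8 also extends to the continuous relaxations of the multicommodity problems ROB-A and ROB-K of Atamtürk and Zhang, by separating each commodity on its own.

## 7. Separation Complexity and Topology

Neither the slack nor the restriction on the topology can simply be dropped.

**Remark 4.** With $\varepsilon=0$, the problem of Theorem 7 is $\mathcal{NP}$-hard on a star. Give the center ample supply. Give leaf $v$ the supply $h_v/2$ and an arc from the center of cost $2$ and ample capacity. Take $d^0=0$ and the budget $|\xi|\le b$. The second-stage cost is $\sum_v(2\xi_v-h_v)^+$. It reaches $b$ exactly when some subset of the numbers $h_v$ sums to $b$.

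The next result uses a theorem from a preprint of OpenAI (2026): for every fixed $C>1$, it is $\mathcal{NP}$-hard to approximate uniform sparsest cut within the factor $C$ on graphs with nonnegative rational capacities. No other result here depends on it.

**Theorem 10.** *Suppose that some problem in $\mathcal{NP}$ has no quasi-polynomial algorithm. Let $\mathcal G$ be a minor-closed class of graphs. For $J=1$ and $\varepsilon=1/4$, the problem of Theorem 7 has a quasi-polynomial algorithm on networks with underlying graph in $\mathcal G$ if and only if $\mathcal G$ is not the class of all graphs.*

**Proof.** A minor-closed class that omits a graph omits some $K_t$, so Theorem 7 applies to it.

Conversely, suppose that the algorithm exists for all graphs. Take a connected undirected graph with positive capacities, and replace each edge by two opposite arcs of that capacity and zero cost. Define the expansion of $S$ as $u(\mathrm{in}(S))/\min\{|S|,|V\setminus S|\}$, and let $\alpha^*$ be its minimum.

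For $\alpha>0$, give each node the supply $3\alpha$. Take $d^0=0$ and $\Xi=\{\xi:\ 0\le\xi\le4\alpha\mathbf1,\ |\xi|\le2\alpha|V|\}$. If $\alpha>\alpha^*$, a demand of $4\alpha$ at each node on the smaller side of an optimal cut cannot be served. The returned scenario then cannot be served either.

Whenever the returned scenario cannot be served, a minimum cut gives a set $S$ with
$$u(\mathrm{in}(S))+3\alpha|S|<\min\{5\alpha|S|,\ \tfrac52\alpha|V|\}.$$
Then $0<|S|<\frac56|V|$ and $u(\mathrm{in}(S))<2\alpha|S|$, so $S$ has expansion below $10\alpha$. Trying powers of two for $\alpha$ gives a set of expansion below $20\alpha^*$. This approximates uniform sparsest cut within the factor $40$ in quasi-polynomial time. □

## 8. Network Design with Integer Modules

Lemma 3 also gives a polynomial-time result for integer design. This section makes the following assumptions.

- There is no first-stage flow. A source $r$ has unlimited supply and reaches every node.
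- The graph without $r$ is $K_t$-minor-free.
- Arc $e$ has capacity $b_ey_e$ and design cost $f_ey_e$, where $b_e>0$, $f_e\ge0$, and $y_e\in\mathbb Z_+$ has no upper bound.
- We have $d^0\ge0$, and there is one budget $\pi\xi\le1$.

Lower $h$, if necessary, so that $\pi_vh_v\le1$ for all $v$. Let $\Delta$ be the ratio of the largest to the smallest positive entry of $(d^0,h)$.

The next lemma follows the recursion of Friggstad and Mousavi (2023) for planar directed Steiner trees, and its linear programming version by Chekuri et al. (2024). Chekuri and Jain (2026) treat length bounds in the planar case.

Let $D$ be as in §4, and put $C=16(D+1)$. Suppose that we are given a source set $S\ni r$, arc prices $\omega\ge0$, arc lengths $\sigma\ge0$, and node weights $\mu>0$. A path is *heavy in $X$* if its arcs with head in $X$ have total price above $C\mu(X)$.

**Lemma 11.** *In polynomial time one can purchase a set of arcs and build a binary tree of pieces $X\subseteq V\setminus S$ with at most $D$ levels. Each piece has a source set $S_X$ and a set $T_X\subseteq X$ contained in that of its parent. It drops some nodes of $T_X$. The following hold.*

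(a) *We have $\sum_X\mu(X)\le2D\mu(V)$. The purchased arcs have price $O(t^2\log^4n)\,\mu(V)$.*

(b) *Call a node served if a purchased path of $\sigma$-length at most $4D$ reaches it from $S$. The nodes of each $S_X$ are served. Every node is served or dropped, and no node is dropped twice.*

(c) *Call a path from $S$ to $v\in T_X$ good for $X$ if its $\sigma$-length is at most $1$ and it is heavy neither in $X$ nor in an ancestor of $X$. Given such a path, $X$ does not drop $v$, and all arcs of the path after its last node in $S_X$ have their heads in $X$.*

**Proof.** Start with $X=T_X=V\setminus S$ and $S_X=S$. In a piece $X$, use the lengths $\omega/(2C\mu(X))+\sigma/2$. Let $X'$ be the set of nodes of $X$ reached from $S_X$ by short paths with all heads in $X$. Drop $T_X\setminus X'$.

If $X'\ne\varnothing$, apply Lemma 3 to it with $\delta=1/(12D)$. Purchase the paths of the split, and a short path from $S_X$ to the start of each. The children are the nonempty sets $X_i$, with source set $S_X\cup Z$ and $T_{X_i}=T_X\cap O_i$.

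The total weight grows by a factor of at most $1+\delta$ per level. Piece $X$ spends at most $4pC\mu(X)$, where $p=O(t^2\log^2n)$. This gives (a). Each level adds at most $4$ to the $\sigma$-distance, which gives (b).

For (c), the claim about heads holds at the root. Suppose that it holds at $X$. The final part of a good path is then short, so its heads lie in $X'$ and $v$ is not dropped. Definition 3 passes the claim to the child whose set $T_{X_i}$ contains $v$. □

**Theorem 12.** *Under the assumptions of this section, one can find in polynomial time an integer design whose design cost plus worst-case flow cost is within a factor $O(t^2\log^7(n\Delta))$ of the fully adjustable optimum.*

**Proof.** *Step 1: demand classes.* We reduce to demand sets of the form
$$\{\xi:\ 0\le\xi\le h',\ |\xi|\le\kappa\},\qquad h'\le\kappa\mathbf1.\tag{8}$$
The base demands form one class, and the deviations with $\pi_vh_v\le1/n$ form another. In both, $\kappa$ is the total demand of the class. Group the remaining nodes by the power of two $\kappa$ with $\kappa\le1/\pi_v<2\kappa$, and set $h'_v=h_v/2$.

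There are $O(\log(n\Delta))$ classes. Each class scenario is dominated by a scenario of $\mathcal U(1)$. Each scenario of $\mathcal U(1)$ is at most twice a sum of class scenarios. We may therefore solve the classes separately and take twice the sum of their designs.

Fix a class. Write $h$ for $h'$, and call nodes with $h_v>0$ *customers*.

*Step 2: a relaxation.* For $\tau>0$, let $\mathcal Y_\tau$ be the set of real vectors $y\ge0$ with $fy\le\tau$ and the following property. For every customer set $T$ with $h(T)\le\kappa$, there are random paths $P_v$ from $r$ to $v\in T$ such that
$$\Pr(e\in P_v)\le y_e,\qquad \sum_{v\in T}h_v\Pr(e\in P_v)\le b_ey_e,\qquad \sum_{v\in T}h_v\,\mathbb E\,c(P_v)\le\tau.\tag{9}$$
For fixed $T$, this is a linear system of polynomial size in unit flows. If $\tau$ is at least the optimum of the class, an optimal design lies in $\mathcal Y_\tau$.

Given $y\ge0$ with $fy\le\tau$, we will either find a set $T$ for which (9) fails, or build a design of total cost $O(t^2\log^6(n\Delta))\,\tau$. The ellipsoid method, used as in §6, and a doubling search on $\tau$ then finish the proof. An optimum of zero is detected by reachability over the arcs with $f_e=c_e=0$.

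*Step 3: a shared backbone.* Put $\lambda_e=f_e/b_e$. Apply Lemma 11 with
$$S=\{r\},\qquad \omega=f+\kappa\lambda,\qquad \sigma=\frac{\kappa c}{C\tau},\qquad \mu_v=\frac\tau n+2\sum_{e\in\mathrm{in}(v)}f_ey_e .$$
Then $\mu(V)\le3\tau$. Call the purchased arcs the *backbone*.

In a solution of (9), the flow on $e$ is at most $\min\{\kappa,b_e\}y_e$. Its product with $\omega_e$ is at most $2\kappa f_ey_e$. So the paths that are heavy in a given piece carry at most $\kappa/C$. The same bound holds for the paths of $\sigma$-length above $1$. For $T\subseteq T_X$, the paths that are not good for $X$ therefore carry at most $\kappa/16$.

If the customers dropped by $X$ have total demand above $\kappa/16$, choose a subset with demand in $(\kappa/16,\kappa]$. By Lemma 11(c), it violates (9). Assume that this never happens.

*Step 4: access to the backbone.* Process the pieces from the leaves upward. At $X$, let $T$ consist of the customers dropped by $X$ and those passed up by its children. Each child passes up demand at most $\kappa/8$, so $h(T)\le\kappa$. Solve (9) for $T$, and stop if it is infeasible.

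Pass up the customers whose path is good for $X$ with probability below $1/2$. Their demand is at most $\kappa/8$, as required. For every other $v\in T$, condition $P_v$ on being good, and let $Q_v$ be its part from its last node in $S_X$. For customers passed up by the root, put $Q_v=P_v$.

Each dropped customer now has a random path $Q_v$ from a served node, with $\Pr(e\in Q_v)\le2y_e$. By Lemma 11(c), the customers settled at $X$ satisfy $\sum_vh_v\mathbb E\lambda(Q_v)\le\mu(X)$. They also satisfy $c(Q_v)\le C\tau/\kappa$. For those passed up by the root, both $\sum_vh_v\mathbb E\lambda(Q_v)$ and $\sum_vh_v\mathbb Ec(Q_v)$ are at most $\tau$.

Add $\tau/(nh_v)$ to each of $\mathbb E\lambda(Q_v)$ and $\mathbb Ec(Q_v)$, and round the results up to powers of two, $\alpha_v$ and $\gamma_v$. For every $\xi$ in (8),
$$\sum_vh_v\alpha_v=O(D\tau),\qquad \sum_v\xi_v\gamma_v=O(D\tau).\tag{10}$$
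Both $h_v\alpha_v$ and $h_v\gamma_v$ lie between $\tau/n$ and $O(D\tau)$. Hence there are $O(\log^2(n\Delta))$ distinct pairs $(\alpha_v,\gamma_v)$.

*Step 5: rounding.* For each pair $(\alpha,\gamma)$, apply Lemma 11 again. Let $S$ be the set of nodes served by the backbone, keep $\mu$, and take $\omega=f$ and $\sigma=(\lambda/\alpha+c/\gamma)/4$.

For a customer with this pair, $Q_v$ has $\sigma$-length above $1$ with probability at most $1/2$. It is heavy in a given piece with probability at most $1/C$. So it is good with positive probability for each piece $X$ with $v\in T_X$, and $v$ is never dropped. Thus $v$ has a purchased access path with $\lambda$-length at most $16D\alpha$ and cost at most $16D\gamma$.

Reserve $\kappa$ units on each backbone arc, and $h_v$ further units along the access path of $v$. Round the reservations up to whole modules. By Lemma 11(a) and (10), the design cost is $O(t^2\log^6(n\Delta))\,\tau$.

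Route each customer through the backbone and then along its access path, if it has one. This serves every scenario in (8). The backbone part costs at most $4DC\tau/\kappa$ per unit. Together with (10), this bounds the flow cost by $O(D^2\tau)$. □

## 9. Conclusion

On directed networks with an excluded minor, the second-stage flow cost need not be replaced by an upper bound. With a continuous first stage, the min-max-min problem itself can be solved in quasi-polynomial time, up to any fixed relative change in the size of the deviations. The algorithm combines the two tractable structures found by Atamtürk and Zhang: its separators are unions of totally ordered sets, and its budgets are divided along a tree.

The running time is too large for direct use, and we report no computations. We do not obtain a polynomial-time scheme. For integer designs we obtain approximate separation in general, but only a polylogarithmic factor for optimization, and only under the assumptions of §8.

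## References

Alon, N., P. Seymour, R. Thomas. 1990. A separator theorem for nonplanar graphs. *J. Amer. Math. Soc.* **3** 801–808.

Arora, S., E. Hazan, S. Kale. 2012. The multiplicative weights update method: A meta-algorithm and applications. *Theory Comput.* **8** 121–164.

Atamtürk, A., M. Zhang. 2007. Two-stage robust network flow and design under demand uncertainty. *Oper. Res.* **55** 662–673.

Awerbuch, B., D. Peleg. 1990. Sparse partitions. *Proc. FOCS 1990.*

Baker, B. S. 1994. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM* **41** 153–180.

Bansal, N., U. Feige, R. Krauthgamer, K. Makarychev, V. Nagarajan, J. Naor, R. Schwartz. 2014. Min-max graph partitioning and small set expansion. *SIAM J. Comput.* **43** 872–904.

Ben-Tal, A., A. Goryashko, E. Guslitzer, A. Nemirovski. 2004. Adjustable robust solutions of uncertain linear programs. *Math. Programming* **99** 351–376.

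Chekuri, C., R. Jain. 2026. Length-constrained network design in planar digraphs. arXiv:2607.25811.

Chekuri, C., R. Jain, S. Kulkarni, D. W. Zheng, W. Zhu. 2024. From directed Steiner tree to directed polymatroid Steiner tree in planar graphs. arXiv:2407.01904.

Chekuri, C., F. B. Shepherd, G. Oriolo, M. G. Scutellà. 2007. Hardness of robust network design. *Networks* **50** 50–54.

El Housni, O., V. Goyal. 2021. On the optimality of affine policies for budgeted uncertainty sets. *Math. Oper. Res.* **46** 674–711.

El Housni, O., V. Goyal, D. Shmoys. 2021. On the power of static assignment policies for robust facility location problems. *Proc. IPCO 2021.* arXiv:2011.04925.

Fomin, F. V., D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, S. Saurabh. 2016. Subexponential parameterized algorithms for planar and apex-minor-free graphs via low treewidth pattern covering. *Proc. FOCS 2016.*

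Fox, K., P. N. Klein, S. Mozes. 2015. A polynomial-time bicriteria approximation scheme for planar bisection. *Proc. STOC 2015.* arXiv:1504.08008.

Friggstad, Z., R. Mousavi. 2023. An $O(\log k)$-approximation for directed Steiner tree in planar graphs. arXiv:2302.04747.

Grötschel, M., L. Lovász, A. Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization.* Springer, Berlin.

Lee, J. R. 2017. Separators in region intersection graphs. *Proc. ITCS 2017.*

Murota, K. 2003. *Discrete Convex Analysis.* SIAM, Philadelphia.

OpenAI. 2026. Constant-factor hardness of uniform sparsest cut. Preprint, github.com/openai/math.

Plotkin, S., S. Rao, W. D. Smith. 1994. Shallow excluded minors and improved graph decompositions. *Proc. SODA 1994.*

Räcke, H. 2008. Optimal hierarchical decompositions for congestion minimization in networks. *Proc. STOC 2008.*

Thorup, M. 2004. Compact oracles for reachability and approximate distances in planar digraphs. *J. ACM* **51** 993–1024.

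Zeng, B., L. Zhao. 2013. Solving two-stage robust optimization problems using a column-and-constraint generation method. *Oper. Res. Lett.* **41** 457–461.
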